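# A Complexity Trichotomy for Robust Price Optimization of Substitute Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

The prices of substitute goods can be optimized by one minimum cut if the estimated demand model is taken at face value. We ask whether this tractability survives when the prices must be robust to the matrix normal error of least squares estimation. For uncorrelated sales records, we classify the problem by the number of matrix normal terms in the error and by how statistical leverage changes with price. Exactly three cases occur. In the first, linearly many minimum cuts give a global optimum. In the second, the problem is NP-hard, about $\epsilon^{-1/2}$ minimum cuts give accuracy $\epsilon$, and no algorithm improves this exponent unless the Strong Exponential Time Hypothesis fails. In the third, there is no fully polynomial-time approximation scheme unless P = NP. We also show that, even in the first case, a robust price can reverse exponentially often as the seller becomes more conservative.

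## 1 Introduction

Data-driven price optimization fits a demand model to sales records and then chooses prices that maximize the predicted revenue. The second step is a hard discrete problem in general. For substitute goods, where raising one price does not lower the demand for any other product, it reduces to a minimum cut [Ito and Fujimaki, 2016].

The predicted revenue is biased upward, since the optimizer exploits estimation errors. [Yabe *et al.*, 2017] observed that these errors are matrix normal and proposed maximizing the worst revenue over a confidence ellipsoid of radius $\lambda$. They reduced this problem to a one-parameter family of non-robust problems. Their guarantee is relative to a local optimum. It becomes global under a convexity condition that excludes discrete prices.

This leaves a basic question: *for which sales records is robust pricing of substitute goods still tractable?* We show that two properties of the records govern the answer. One is whether the error is a single matrix normal, as for one store, or a sum of several, as for stores that share their prices. The other is whether the candidate prices are *markdowns*, in the sense that lowering a price never makes the demand forecast more precise.

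| | One store | Two or more stores |
|---|---|---|
| **Markdowns** | polynomial time | NP-hard, time about $\epsilon^{-1/2}$ |
| **General prices** | NP-hard, time about $\epsilon^{-1/2}$ | NP-hard for inverse polynomial $\epsilon$ |

We make two contributions. First, we refine this table to a complete trichotomy, in which the exponent $1/2$ is optimal among all algorithms under the Strong Exponential Time Hypothesis (SETH). The main tool is a revenue function that cancels the robust penalty, to any fixed order, on exponentially many price vectors. Second, we study the dependence on $\lambda$. In the beer data of [Yabe *et al.*, 2017], some prices fall and then recover as $\lambda$ grows. We show that this can happen exponentially often, and that predicting a price over a range of $\lambda$ is NP-hard even when each single $\lambda$ is easy.

## 2 Problem Settings

### 2.1 Robust Price Optimization

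There are $M$ products. Product $i$ has a finite set $P_i$ of positive candidate prices, and $\mathcal X=\prod_iP_i$. A *step* is a pair of consecutive elements of some $P_i$, and $n\ge1$ is the number of steps. Expected demand is $Av(x)$, where $v(x)$ consists of a constant and of features that each depend on one price.

We allow $r\ge1$ stores with common prices. Store $k$ has a least squares estimate $\hat A_k$, a noise covariance estimate $\hat\Sigma_k$, and an invertible Gram matrix $W_k=\sum_dv(x_d)v(x_d)^\top$ of its records. The confidence region for the total demand is

$$\Big\{\sum_k\big(\hat A_k+\hat\Sigma_k^{1/2}U_kW_k^{-1/2}\big)\ \Big|\ \sum_k\|U_k\|_F^2\le\lambda^2\Big\},\qquad\lambda>0 .$$

By the Cauchy–Schwarz inequality, the negative of the worst revenue over this region is

$$f_\lambda(x)=F(x)+\lambda\sqrt{V(x)},\qquad V=\sum_{k=1}^rp_kq_k,\tag{1}$$

where

$$F(x)=-x^\top\sum_k\hat A_kv(x),\qquad p_k(x)=x^\top\hat\Sigma_kx,\qquad q_k(x)=v(x)^\top W_k^{-1}v(x).$$

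Thus $p_k$ is the noise variance of revenue and $q_k$ is the leverage of $x$. For $r=1$, (1) is the objective of [Yabe *et al.*, 2017, Lemma 3]. All inputs are rational, and $|I|$ denotes their encoding length.

For $0<\epsilon\le1$, we call $x$ *$\epsilon$-optimal* if $f_\lambda(x)\le\min_{\mathcal X}f_{(1+\epsilon)\lambda}$. Such an $x$ guarantees at least the revenue that an exact optimizer could guarantee with a slightly larger radius. In particular,

$$f_\lambda(x)\le\min f_\lambda+\epsilon\max\lambda\sqrt V.\tag{2}$$

### 2.2 Slopes and Markdowns

We make two assumptions throughout.

**Assumption 1** (substitute goods). The estimated total demand for product $i$ is nondecreasing in $x_j$ for all $j\ne i$.

**Assumption 2** (uncorrelated records). In each store, $\hat\Sigma_k$ is diagonal and positive definite, and features of different products have zero empirical covariance.

Assumption 2 holds for an orthogonal price experiment with a diagonal noise estimate. It also holds in the large-sample limit of the simulator of [Yabe *et al.*, 2017]. Without it, even their non-robust subproblems need not be minimum cut problems.

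Under Assumption 2, $p_k$ and $q_k$ are positive, each is a sum of univariate functions, and $p_k$ is strictly increasing. The increments $\Delta p_k$ and $\Delta q_k$ along a step therefore do not depend on the other prices. We call $\Delta q_k/\Delta p_k$ the *slope* of the step in store $k$. A *markdown instance* is one with no positive slope.

For example, consider linear demand, $v(x)=(x^\top,1)^\top$. Suppose that a store has $D$ records, noise variances $\sigma_i^2$, and historical prices with means $\mu_i$ and variances $\nu_i$. Then

$$p(x)=\sum_i\sigma_i^2x_i^2,\qquad q(x)=\frac1D\Big(1+\sum_i\frac{(x_i-\mu_i)^2}{\nu_i}\Big).\tag{3}$$

A step has nonpositive slope exactly when its midpoint is at most the historical mean price.

Alternatively, suppose that the records lie in $\mathcal X$ and the features span all functions on each $P_i$. Then $Dq(x)=1+\sum_i(1/\pi_i(x_i)-1)$, where $\pi_i$ is the empirical distribution of price $i$. The markdown condition then says that deeper discounts were tried no more often than shallower ones.

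## 3 Complexity of Robust Price Optimization

Fix $r\ge1$ and a nonempty set $R\subseteq\mathbf Q$. Let $\mathrm{RPO}(r,R)$ be the problem of minimizing (1) for instances with $r$ stores and all slopes in $R$. SETH states that there is no $\eta>0$ such that, for every fixed clause width, satisfiability on $N$ variables can be decided in time $O(2^{(1-\eta)N})$ [Impagliazzo and Paturi, 2001].

**Theorem 3.** *Exactly one of the following cases applies to $\mathrm{RPO}(r,R)$.*

*(i) Suppose that $R=\{0\}$, or that $r=1$ and $R$ either has no positive element or is a singleton. Then a global optimum can be found in polynomial time, using at most $2n+1$ minimum cuts.*

*(ii) Suppose that $r=1$, $|R|\ge2$ and $R$ has a positive element, or that $r\ge2$ and $R$ has a negative element but no positive one. Then the problem is NP-hard. An $\epsilon$-optimal solution can be found in time $\epsilon^{-1/2}\,\mathrm{poly}(|I|,\log(1/\epsilon))$. Under SETH, it cannot be found in time $\epsilon^{-1/2+\eta}\,\mathrm{poly}(|I|)$ for any $\eta\in(0,1/2)$.*

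*(iii) Suppose that $r\ge2$ and $R$ has a positive element. Then finding an $\epsilon$-optimal solution is NP-hard for some $\epsilon=\Theta(M^{-4})$.*

Case (i) concerns one value of $\lambda$. The next theorem shows that it does not extend to the whole risk-return trade-off.

**Theorem 4.** *Consider one-store markdown instances.*

*(a) For every $m$, there is an instance with $2m+1$ products in which one optimal price changes at least $2^m-1$ times as $\lambda$ increases.*

*(b) It is NP-hard to decide whether a given product takes its highest price in an optimal solution for some $\lambda$ in a given interval.*

All the lower bounds hold for linear demand with $P_i=\{1,2\}$, except for one product whose price is fixed. Section 4 proves the algorithmic claims, and Section 5 proves the rest.

## 4 Algorithms

### 4.1 Upper Bounds by Cut Functions

Call a function on $\mathcal X$ a *cut function* if it is a sum of univariate terms and of bivariate terms with nonpositive mixed differences. It is then submodular, and one minimum cut minimizes it [Schlesinger and Flach, 2006]. By Assumption 1, $F$ is a cut function.

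**Lemma 5.** *In cases (i) and (ii), $V=pq$ for positive cut functions $p$ and $q$.*

*Proof.* If $r=1$, take $(p,q)=(p_1,q_1)$. If $r\ge2$, no slope is positive. Every bivariate term of $p_kq_k$ is then an increasing function of one price times a nonincreasing function of another. Hence $V$ is a cut function, and we take $(p,q)=(V,1)$. □

Following [Yabe *et al.*, 2017], define

$$g(x,\gamma)=F(x)+\frac\lambda2\Big(\gamma p(x)+\frac{q(x)}\gamma\Big),\qquad\gamma>0 .$$

Then $f_\lambda(x)\le g(x,\gamma)$, with equality at $\gamma_x=\sqrt{q(x)/p(x)}$, and each $g(\cdot,\gamma)$ is a cut function. The extreme values of $p_k$ and $q_k$ can be computed coordinate by coordinate. They give rationals $0<\alpha<\beta$ of polynomial length such that every $\gamma_x$ lies in $[\alpha,\beta]$.

### 4.2 Exact Optimization

**Algorithm 1** Chain Search

**Require:** $g$, $\alpha$, $\beta$

1. Compute and record minimizers $x$ of $g(\cdot,\alpha)$ and $x'$ of $g(\cdot,\beta)$.
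2. If $x\neq x'$, call Split$(\alpha,x,\beta,x')$.
3. Output the recorded vector with the least $f_\lambda$.

Split$(\gamma,x,\gamma',x')$:

1. Find $\gamma''\in[\gamma,\gamma']$ with $g(x,\gamma'')=g(x',\gamma'')$, and compute a minimizer $x''$ of $g(\cdot,\gamma'')$.
2. If $g(x'',\gamma'')<g(x,\gamma'')$, record $x''$ and call Split$(\gamma,x,\gamma'',x'')$ and Split$(\gamma'',x'',\gamma',x')$.

**Proposition 6.** *Let $F,p,q$ be cut functions, with $p$ strictly increasing and $q$ nonincreasing. Algorithm 1 runs in polynomial time, uses at most $2n+1$ minimum cuts, and records a minimizer of $g(\cdot,\gamma)$ for every $\gamma\in[\alpha,\beta]$.*

*Proof.* If $x\ge x'$ and $x\ne x'$, then $g(x,\gamma)-g(x',\gamma)$ is strictly increasing in $\gamma$.

Now let $x$ and $x'$ be minimizers at $\gamma<\gamma'$. We claim that $x\ge x'$. Since $g(x\vee x',\gamma)\ge g(x,\gamma)$, submodularity gives $g(x',\gamma)\ge g(x\wedge x',\gamma)$. If $x\wedge x'\ne x'$, this inequality becomes strict at $\gamma'$, contradicting the choice of $x'$. This proves the claim. It follows that a vector that is optimal at both ends of an interval is optimal throughout it.

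In Split, the difference $g(x,\cdot)-g(x',\cdot)$ increases strictly from a nonpositive value to a nonnegative one, so $\gamma''$ exists and is unique. If the call does not recurse, then $x$ is optimal on $[\gamma,\gamma'']$ and $x'$ is optimal on $[\gamma'',\gamma']$. If it recurses, then $\gamma<\gamma''<\gamma'$, and $x\ge x''\ge x'$ are distinct.

The recorded vectors thus form a chain, which has at most $n+1$ members. At most $n-1$ calls recurse and at most $n$ do not. Together with the first two cuts, this gives $2n+1$.

Each $\gamma''$ solves a rational quadratic equation of polynomial length, determined by $x$ and $x'$. A strongly polynomial augmenting-path algorithm uses only additions, subtractions and comparisons, so it runs in polynomial time over $\mathbf Q(\gamma'')$. □

*Proof of Theorem 3(i).* If no slope is positive, the pair $(p,q)$ of Lemma 5 satisfies the hypotheses of Proposition 6. For $r\ge2$ this holds because $R=\{0\}$ makes every $q_k$ constant.

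Otherwise $r=1$ and $R=\{\rho\}$ with $\rho>0$, so $q-\rho p$ is constant. Then $g(\cdot,\gamma)$ has the same minimizers as $F+\frac\lambda2(\gamma+\rho/\gamma)p$. We run the search with $q$ replaced by $0$ in $g$, on the interval $[\alpha,\beta+\rho/\alpha]$.

In either situation, let $x^*$ minimize $f_\lambda$. Some recorded $x$ minimizes the original $g(\cdot,\gamma_{x^*})$, and

$$f_\lambda(x)\le g(x,\gamma_{x^*})\le g(x^*,\gamma_{x^*})=f_\lambda(x^*).$$

Two values of $f_\lambda$ can be compared exactly by squaring twice. □

### 4.3 Approximation

*Proof of the upper bound in Theorem 3(ii).* Let $N=\lceil\epsilon^{-1/2}\rceil$. Minimize $g(\cdot,\gamma)$ at the points $\gamma=\alpha2^j(1+i/N)$, for $0\le i<N$ and $0\le j\le\log_2(\beta/\alpha)$, and return the minimizer with the least $f_\lambda$. For every $x$, some grid point satisfies $\theta:=\gamma_x/\gamma\in[1,1+\sqrt\epsilon]$. At that point,

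$$g(x,\gamma)=F(x)+\lambda\sqrt{V(x)}\Big(1+\frac{(\theta-1)^2}{2\theta}\Big)\le f_{(1+\epsilon)\lambda}(x).$$

The returned vector is therefore $\epsilon$-optimal. □

## 5 Lower Bounds

### 5.1 Realization by Linear Demand

Call a polynomial in Boolean variables *attractive* if it is an affine function minus a nonnegative combination of monomials. Call an affine function *flat* if its constant term is positive and at least twice the sum of the absolute values of its other coefficients.

**Lemma 7.** *On $\{0,1\}^{M-1}$, let $\bar F$ be an attractive quadratic, and let $\bar p_k,\bar q_k$ be flat affine functions, all rational. Suppose that each $\bar p_k$ has positive coefficients. In polynomial time we can construct $L>0$ and a linear-demand instance, with $x_j=1+z_j$ for $j<M$ and $x_M=1$, such that for all $\tau>0$,*

$$f_{\tau/L}(x)=\bar F(z)+\tau\Big(\sum_k\bar p_k(z)\bar q_k(z)\Big)^{1/2}+\mathrm{const}.$$

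*Its slopes are the ratios of the coefficients of $z_j$ in $\bar q_k$ and $\bar p_k$.*

*Proof.* Up to a constant, $-\bar F=\sum_ix_i(B_i+\sum_{j\ne i}B_{ij}x_j)$ with $B_{ij}\ge0$. This defines a total demand satisfying Assumption 1, which we divide equally among the stores.

Let $D=2M+1$, and choose $L$ with $1/D\le L\bar q_k(0)/4$ for all $k$. We arrange that $p_k=L\bar p_k$ and $q_k=L\bar q_k$ in (3). Fix a store, and write $\bar p=p^0+\sum_ja_jz_j$ and $\bar q=q^0+\sum_jc_jz_j$.

Since $x_j^2=1+3z_j$, we obtain $p$ by taking $\sigma_j^2=La_j/3$ and $\sigma_M^2=L(p^0-\sum_ja_j/3)>0$. For $q$, choose the price history as follows:

- If $c_j>0$, take $\mu_j=1$ and $\nu_j=1/(DLc_j)$. This contributes $Lc_jz_j$.
- If $c_j<0$, take $\mu_j=2$ and $\nu_j=1/(DL|c_j|)$. This contributes $L|c_j|+Lc_jz_j$.
- If $c_j=0$, take $\mu_j=3/2$ and $\nu_j=M/(DLq^0)$. This contributes $Lq^0/(4M)$.

The constants, including $1/D$, total less than $Lq^0$. Taking $\mu_M=2$ and a suitable $\nu_M$ supplies the remainder. □

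These statistics arise from real-valued records. It suffices to take, as centered prices and residuals, $2M$ suitably scaled orthogonal vectors in $\mathbf R^D$ that are orthogonal to the all-ones vector. We may also add a large multiple of $3-x_i$ to the demand for each product $i$. This changes revenue on $\mathcal X$ only by a constant, while making the demands positive and the revenue a concave quadratic.

### 5.2 Cancelling the Penalty

The two situations in case (ii) produce the same local shape.

**Lemma 8.** *In case (ii), there are rational affine functions $\bar p_k(u,w)$ and $\bar q_k(u,w)$, with positive constant terms, such that:*

1. *The coefficients of $u$ and $w$ in $\bar p_k$ are positive, and $\partial_u\bar q_k/\partial_u\bar p_k$ and $\partial_w\bar q_k/\partial_w\bar p_k$ lie in $R$.*
2. *The function $\phi=(\sum_k\bar p_k\bar q_k)^{1/2}$ has $\phi(0,0)=1$. Its quadratic Taylor part at the origin differs from $-(u-w)^2/8$ by at most $1/100$ in each coefficient.*

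*Proof.* If $r=1$, choose $\rho_-<\rho_+$ in $R$ with $\rho_+>0$, and a rational $\kappa>0$ with $\rho_-<\kappa^2<\rho_+$. Put $a=\kappa^2u/(\rho_+-\kappa^2)$ and $a'=\kappa^2w/(\kappa^2-\rho_-)$, and let

$$\bar p_1=\frac{1+a+a'}\kappa,\qquad\bar q_1=\kappa+\frac{\rho_+a+\rho_-a'}\kappa .$$

Then $\phi=\sqrt{(1+A)(1+B)}$ for linear forms with $B-A=u-w$. Its quadratic part is exactly $-(B-A)^2/8$.

If $r\ge2$, choose $\rho<0$ in $R$. For a rational $\theta>0$, put $a=\theta(2u+w)$ and $a'=\theta(u+2w)/(r-1)$, and let

$$\bar p_1=\frac\theta r+a,\quad\bar q_1=\frac1\theta+\rho a,\qquad\bar p_k=\frac1{|\rho|\theta}+a',\quad\bar q_k=\frac{|\rho|\theta}r+\rho a'\quad(k\ge2).$$

Then $\phi(0,0)=1$, and $\phi^2\to1+u-w$ coefficientwise as $\theta\to0$. A small fixed $\theta$ suffices. □

By the binomial series, the Taylor coefficients of $\phi$ are rational. Those of degree $j$ are at most $C^j$ in absolute value, for some integer $C$. Let $\phi_J$ denote the Taylor polynomial of degree $J$.

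To obtain the exponent $1/2$, we must encode $2^N$ assignments at a precision close to $2^{-2N}$. We do this with long digits and a high Taylor degree. Fix an integer $\ell\ge1$, and put $K=2^\ell-1$ and $J=2\ell+8$. For $1\le i\le m$ and $1\le j\le K$, introduce Boolean variables $z_{ij}$ and $z'_{ij}$. Define

$$b_i=2^{-m-(\ell+3)i},\qquad s_i=\sum_jz_{ij},\qquad t_i=\sum_jz'_{ij},$$

$$u=\sum_ib_is_i,\qquad w=\sum_ib_it_i,\qquad T=K\sum_ib_i,$$

$$e_i=s_i+t_i-K,\qquad\omega_i=\sum_j(2j-1)(z_{ij}+z'_{ij})-s_i^2-t_i^2 .$$

We have $0\le u,w\le T\le2^{-m}$. The integer $\omega_i$ is nonnegative, and it vanishes exactly when both strings $(z_{ij})_j$ and $(z'_{ij})_j$ have the form $1\cdots10\cdots0$. Call an assignment a *codeword* if all $e_i$ and $\omega_i$ vanish. Codewords correspond bijectively to the vectors $s\in\{0,\dots,K\}^m$.

Put $d=u+w-T=\sum_ib_ie_i$. We have $|e_j|\le K$ and $K\sum_{j>i}b_j\le b_i/8$. Hence, if $i$ is the first index with $e_i\ne0$,

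$$|d|\le\tfrac98\,b_i|e_i|.\tag{4}$$

**Lemma 9.** *For fixed $\ell$ and large $m$, we can construct in time $\mathrm{poly}(m)$ an attractive polynomial $H$ such that $H+\phi_J(u,w)$ equals $0$ on codewords and is at least $b_m^2/16$ elsewhere.*

*Proof.* Define

$$\Theta(\sigma)=\Big(\frac18+\frac1{100}\Big)\sigma^2+\sum_{j=3}^JC^j\sigma^j,$$

$$H=\frac14\sum_ib_i^2(e_i^2+\omega_i)-\big[\Theta(u+w)-\Theta(T)-\Theta'(T)d\big]-\phi_J(u,w).$$

This polynomial has constant degree in $2Km$ variables, so it can be expanded in polynomial time.

We first check that $H$ is attractive. We have $(u+w)^2/8-(u-w)^2/8=uw/2$. The remaining terms of $\Theta(u+w)$ dominate the remaining nonlinear terms of $\phi_J$, coefficient by coefficient. Therefore

$$\Theta(u+w)+\phi_J(u,w)=\text{affine}+\tfrac12uw+Z(u,w),$$

where $Z$ has nonnegative coefficients. Also $e_i^2+\omega_i=2s_it_i+\text{affine}$. It follows that

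$$H=\text{affine}-\frac12\sum_{i\ne j}b_ib_js_it_j-Z(u,w),$$

which is attractive.

We next bound $H+\phi_J$. For large $m$ we have $\Theta''\le2/7$ on $[0,2T]$, so the bracket in the definition of $H$ is at most $d^2/7$. If all $e_i$ vanish, the bracket vanishes and $H+\phi_J=\frac14\sum_ib_i^2\omega_i$. This is $0$ on codewords and at least $b_m^2/4$ otherwise. If $i$ is the first index with $e_i\ne0$, then (4) gives

$$H+\phi_J\ge\Big(\frac14-\frac{81}{448}\Big)b_i^2e_i^2\ge\frac{b_m^2}{16}.\qquad\square$$

### 5.3 The Optimal Exponent

*Proof of the lower bounds in Theorem 3(ii).* Take a formula of fixed clause width with $c\ge1$ distinct nonempty clauses. Pad it to $N=\ell m$ variables with $m$ large, and let the digit $s_i$ encode the $i$th block of $\ell$ variables.

On codewords, the indicator of $s_i=\sigma$ is $z_{i\sigma}z'_{i,K-\sigma}$, where $z_{i0}=z'_{i0}=1$. For each clause, list the satisfying assignments of the blocks it meets, and for each one form the product of the corresponding indicators. Let $G$ be the sum of all these monomials, and let $\Gamma=\mathrm{poly}(m)$ be their number. Then $0\le G\le\Gamma$ everywhere, and on codewords $G$ counts the satisfied clauses.

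Put $\delta=b_m^2/(16\Gamma)$. By Lemma 9,

$$H-\delta G+\phi_J\ \begin{cases}=-\delta c&\text{on satisfying codewords},\\ \ge-\delta(c-1)&\text{elsewhere}.\end{cases}\tag{5}$$

The polynomial $H-\delta G$ is attractive. We make it quadratic with one new variable $y_S$ for each nonlinear monomial, using the identity [Freedman and Drineas, 2005]

$$-\prod_{j\in S}z_j=\min_{y_S\in\{0,1\}}y_S\Big(|S|-1-\sum_{j\in S}z_j\Big).\tag{6}$$

This gives an attractive quadratic $\bar F$ in $M-1=\mathrm{poly}(m)$ variables, with $\min_y\bar F=H-\delta G$.

The new variables also need slopes in $R$. We therefore evaluate the functions of Lemma 8 at $(\tilde u,w)$, where $\tilde u=u+\delta M^{-2}\sum_Sy_S$. For large $m$ the resulting functions are flat. Lemma 7 with $\tau=1$ gives an instance of $\mathrm{RPO}(r,R)$ whose objective, after dropping a constant, is $\bar F+\phi(\tilde u,w)$. Since $b_m^2=2^{-Jm}$, for large $m$ we have

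$$|\phi(\tilde u,w)-\phi_J(u,w)|=O(\delta/M)+O(2^{-m}b_m^2)\le\delta/4 .$$

The penalty is also at most $2$.

Suppose that the formula is satisfiable, and let $\epsilon=\delta/5$. By (2) and (5), an $\epsilon$-optimal solution has value at most $-\delta c+\delta/4+2\delta/5$. A solution that does not contain a satisfying codeword has value at least $-\delta c+3\delta/4$, which is larger. Thus every $\epsilon$-optimal solution yields a satisfying assignment. Taking $\ell=1$ and clause width three proves NP-hardness.

Finally, $1/\epsilon=2^{(2\ell+8)m}\,\mathrm{poly}(m)$. An algorithm with running time $\epsilon^{-1/2+\eta}\,\mathrm{poly}(|I|)$ would therefore decide satisfiability in time

$$2^{(1+4/\ell)(1-2\eta)N}\,\mathrm{poly}(N).$$

For $\ell\ge4/\eta$ this is at most $2^{(1-\eta)N}\,\mathrm{poly}(N)$ for every fixed clause width, contradicting SETH. □

### 5.4 Several Stores with a Positive Slope

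*Proof of Theorem 3(iii).* We reduce from minimum bisection, which is NP-hard [Garey *et al.*, 1976]. Take a graph with an even number $N$ of vertices. For $z\in\{0,1\}^N$, put $a=\sum_jz_j/N$. The size $\mathrm{cut}(z)$ of the corresponding cut is an attractive quadratic.

Choose $\rho>0$ in $R$, and let $\bar p_k=1+ka/(2r)$ and $\bar q_k=\rho\bar p_k$. These functions are flat, and the penalty is

$$\psi(a)=\sqrt\rho\,\Big\|(1,\dots,1)+\frac a{2r}(1,\dots,r)\Big\| .$$

Because $r\ge2$, the two vectors are linearly independent. Hence $\psi''\ge2c_0$ on $[0,1]$ for a rational constant $c_0>0$. Choose a rational $\chi$ within $c_0/(2N)$ of $\psi'(1/2)$, put $\delta=c_0/(2N^4)$, and apply Lemma 7 with $\tau=1$ and

$$\bar F=\delta\,\mathrm{cut}(z)-\chi\,(a-\tfrac12).$$

A bisection has value $\psi(1/2)+\delta\,\mathrm{cut}(z)$, where $\mathrm{cut}(z)\le N^2/4$. Any other $z$ has $|a-1/2|\ge1/N$, so its value is at least

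$$\psi(\tfrac12)+c_0(a-\tfrac12)^2-\frac{c_0}{2N}|a-\tfrac12|\ \ge\ \psi(\tfrac12)+\delta N^2 .$$

By (2), for $\epsilon\le\delta/(2\psi(1))$ every $\epsilon$-optimal solution is a minimum bisection. Since $M=N+1$, the claim follows. □

### 5.5 Dependence on Conservativeness

*Proof of Theorem 4.* Use the notation of Section 5.2 with $K=1$, so that $s_i$ and $t_i$ are Boolean. Replace the weights by $b_i=\xi16^{-i}$ for a small $\xi>0$. Inequality (4) still holds.

Take $\bar p=1+u+w$ and $\bar q=1-2w$, whose slopes are $0$ and $-2$. With $\Delta=u-w$, the penalty is $\phi=\phi_2+O(\xi^3)$, where

$$\phi_2=1+\tfrac12\Delta-\tfrac18(u+3w)^2 .$$

Define

$$\Pi=\tfrac{13}2\sum_ib_i^2e_i^2-4d^2,\qquad\bar F=\Pi+\tfrac{23}8\Delta^2-\phi_2 .$$

Expansion gives $\bar F=\text{affine}-u^2-13\sum_{i\ne j}b_ib_js_it_j$, so Lemma 7 applies. For $\Delta_0\in[-T,T]$ and $\tau=1-\frac{23}2\Delta_0$, the objective is

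$$\bar F+\tau\phi=E+\mathrm{const}+O(\xi^3),\qquad E=\Pi+\tfrac{23}8(\Delta-\Delta_0)^2,\tag{7}$$

where the constant depends only on $\tau$.

(a) The function $\Pi$ vanishes on codewords, and by (4) it is at least $b_m^2$ elsewhere. The values of $\Delta$ at distinct codewords differ by at least $b_m$. Thus, if $\Delta_0$ is the value of $\Delta$ at a codeword, then $E=0$ there and $E\ge b_m^2$ everywhere else. For small $\xi$, that codeword is the unique optimum.

As $\tau$ increases, the optimum therefore visits all $2^m$ codewords in decreasing lexicographic order of $s$. The bit $s_m$ changes between any two consecutive ones.

(b) Take a 3-CNF formula on $m$ variables, and define $c$, $G$ and $\Gamma$ as in Section 5.3 with $\ell=1$. Put $\delta'=b_m^2/(10m)$ and $\delta=\delta'/(10\Gamma)$. With a new variable $y_0$, add to $\bar F$ the attractive polynomial

$$\delta'\sum_i(s_i+t_i)+\delta\,y_0\big(c-\tfrac12-G\big).\tag{8}$$

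Make it quadratic by (6), and include all new variables in the argument $u$ of the penalty with small positive weights. Choose $\xi$ and these weights so that the total error in (7) is at most $\delta/5$. Polynomially many bits suffice. The first term of (8) lies in $[0,b_m^2/5]$, and the second has absolute value at most $\delta'/10$.

Suppose that a codeword satisfies the formula. At its value of $\Delta_0$, every optimum still contains that codeword. Setting $y_0=1$ then gains $\delta/2$, which exceeds twice the error, so the optimum has $y_0=1$.

Conversely, consider an optimum for any $\Delta_0\in[-T,T]$. Replace every pair $(s_i,t_i)=(1,1)$ by $(0,0)$. This preserves $\Delta$ and each $e_i^2$. It also makes all $e_i$ nonpositive, so $|d|$ does not decrease and $E$ does not increase. If there was such a pair, the first term of (8) falls by at least $2\delta'$, which outweighs the second term and the error.

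An optimum therefore has no such pair, which implies that $G$ is at most the number of clauses satisfied by $s$. If the formula is unsatisfiable, then $G\le c-1$. Setting $y_0=1$ then costs at least $\delta/2$, so the optimum has $y_0=0$. □

## 6 Related Work

The closest work is [Yabe *et al.*, 2017], from which we take the one-store model and the bound $g$. [Mai and Jaillet, 2019] study robust pricing under generalized extreme value choice models, and [Guan and Mišić, 2023] study randomized robust prices. We know of no earlier classification of robust pricing by the structure of the sales records.

Our algorithms use established methods. The monotonicity argument in Proposition 6 is that of [Topkis, 1978], and Algorithm 1 adapts the search of [Eisner and Severance, 1976]; see also [Gallo *et al.*, 1989]. The new observation is that markdowns make the family $g(\cdot,\gamma)$ monotone for one store, and make $V$ a cut function for any number of stores. The case $R=\{0\}$ rests on the familiar submodularity of the square root of an increasing linear function [Atamtürk and Narayanan, 2008].

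Approximation schemes based on a parameter search are known for mean-risk objectives [Nikolova, 2010] and for products of two linear costs [Goyal *et al.*, 2011]. [Magnanti and Stratila, 2012] show that a piecewise linear approximation of the square root needs $\Omega(\epsilon^{-1/2})$ pieces. That bound limits one method. The lower bound in Theorem 3(ii) applies, under SETH, to every algorithm for the explicitly given problem.

The idea of encoding exponentially many solutions along a parabola appears in the hardness proofs of [Pardalos and Vavasis, 1991] and [Matsui, 1996]. Those proofs use general linear constraints, which are unavailable here. Representing a variable and its complement separately comes from roof duality [Hammer *et al.*, 1984]. Exponentially many parametric minimum cuts were constructed by [Carstensen, 1983] and, for two monotone parameters, by [Allman *et al.*, 2022]. Theorem 4 obtains such behavior from the conservativeness parameter alone.

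## 7 Summary

We have classified robust price optimization for substitute goods with uncorrelated records, for every number of stores and every set of permitted slopes. A single matrix normal error and the markdown condition together permit exact optimization by linearly many minimum cuts. Either property alone permits an approximation scheme whose exponent $1/2$ is optimal under SETH. With neither, no fully polynomial scheme exists unless P = NP. Even in the tractable case, the optimal prices can depend on $\lambda$ in an exponentially complicated way. A corresponding classification for correlated records remains open.
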